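# Invisible Flow Fingerprinting Through Exponential Queues Under Known-Flow and Chosen-Flow Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow fingerprint should be invisible to the party being traced, and that party knows when it sent its packets. We determine, up to constant factors, what can be fingerprinted against such an adversary in a queueing model. Willie sends $m$ flows of $N$ packets each and observes all of their end-to-end delays. Alice may delay packets according to a secret codebook. Each flow then crosses its own FIFO exponential server, which has a known rate, carries no cross traffic, and is not observed by Alice. Bob must extract each fingerprint from the departure times without knowing the sending times.

We first show that Alice can make the server look exactly like a slower exponential server, even to a sender who adapts each flow to its own earlier departures. We then consider two scenarios. 1) If the flows are Poisson, stable, and known to Willie, the largest number that can invisibly carry distinct fingerprints is $\Theta(N/\log^2N)$. 2) If Willie chooses the flows, and one scheme must be invisible and reliable for all of his choices, the number is $\Theta(\log N)$. In both scenarios we also find the threshold for longer fingerprints, of up to a small multiple of $\sqrt N$ nats, and for fingerprinting each flow with probability $p$.

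## I. Introduction

Encryption conceals what a packet says, but not when it is sent. A tracer can use this to link a flow that enters an anonymity network, or a chain of stepping stones, with the flow that leaves it. In flow fingerprinting, the tracer delays some packets so that their timings carry an identifier, and reads the identifier at the far end. The delays must go unnoticed, since a target who detects them can abandon the connection.

Wang and Reeves [3] embedded marks in inter-packet delays. RAINBOW [4], SWIRL [5] and TagIt [6] were designed to make such marks harder to see. Soltani et al. [1], [2] gave fingerprints with an information-theoretic guarantee. They showed that on the order of $T/\log T$ Poisson flows can be fingerprinted in time $T$ and decoded after parallel $M/M/1$ queues. Their warden sees the flows as they leave the tracer, and he knows only the distribution of the original timings.

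The owner of a flow knows much more. Peng et al. [7] attacked watermarks by measuring packet delays. Lin and Hopper [8] argued that a mark should withstand *known-flow* attacks, in which the adversary knows the original timings, and *chosen-flow* attacks, in which he selects them. They used such attacks against RAINBOW and SWIRL. The guarantee in [1] does not cover this adversary, who can measure its buffering delay directly. We know of no earlier fingerprint with a proof of invisibility against him.

We therefore ask how many flows can be fingerprinted, and with how many nats, when the warden is the sender. We use parallel exponential servers without cross traffic, as in Setting 2 of [2]. Suppose that there are $m$ flows of $N$ packets, that each is fingerprinted with probability $p$, and that the codebook has $M\ge m$ entries. Put
$$\Lambda=\frac{N}{(\log M)^2}.$$
When $\Lambda$ exceeds a constant, we prove that the largest feasible value of $p^2m$ is

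- $\Theta(\Lambda)$ if the flows are Poisson and Willie knows them;
- $\Theta(\log\Lambda)$ if Willie chooses them, adapting each flow to its own departures.

For $p=1$, and as long as $M\ge m$ is feasible, the longest fingerprint in the first case has order $\sqrt{N/m}$ nats. In the second case it has $\sqrt N e^{-\Theta(m)}$ nats, up to constant factors. Thus no choice of timings prevents a single flow from carrying order $\sqrt N$ invisible nats. On the other hand, bursts defeat every scheme once more than order $\log N$ flows are all to be marked.

The first scenario is a square root law in the sense of Bash et al. [9]. The closest warden model is that of Jiang et al. [10], whose warden watches his own jobs in a queue in order to detect inserted jobs. Ezzeddine and Moulin [11] used a queue as a steganographic encoder for memoryless traffic.

Our encoder extends two facts used by Anantharam and Verdú [12]. One is that an exponential variable plus an occasional exponential delay is again exponential. The other is Burke's theorem [13]. Our identity holds for every input, as does Weber's interchangeability theorem [14], and its proof is a filtering argument in the spirit of [15]. The use of a secret time scale in Scenario 2 is related to the use of a secret time slot in [16]. Testing whether a codeword is compatible with the departures goes back to [12], [17].

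Section II gives the model and definitions, and Section III presents the encoder. Sections IV and V treat the two scenarios. Section VI discusses the results and their limits, and Section VII concludes.

## II. System Model, Definitions, and Metrics

### A. System Model

Willie sends $m$ flows of $N$ packets each. We omit the flow index when discussing one flow. Packet $k$ reaches Alice at time $a_k$, and she releases it at time $x_k\ge a_k$. Both sequences are nondecreasing. The packet then enters the flow's FIFO queue and departs at
$$y_k=\max\{x_k,y_{k-1}\}+\sigma_k,\qquad a_0=x_0=y_0=0 .$$
We write $\mathrm{Exp}(r)$ for an exponential variable of rate $r$. The unit of time is the mean service time, so the $\sigma_k$ of all flows are independent $\mathrm{Exp}(1)$ variables.

Willie has private randomness $\Xi$. His *strategy* decides when to send each packet, using $\Xi$ and the departures of the same flow so far. In particular, $a_k$ is a function of $\Xi,y_1,\dots,y_{k-1}$. A strategy is *open-loop* if it uses only $\Xi$. Willie observes $\Xi$ and all sending and departure times. He does not observe the $x_k$; if he saw both $a_k$ and $x_k$, he would detect any delay.

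Alice and Bob have a common time reference and share a random codebook of $M\ge\max\{m,2\}$ fingerprints. Willie knows the distribution of the codebook but not its realization. The flows are assigned distinct fingerprints $V_1,\dots,V_m$ uniformly at random, and each flow is *selected* independently with probability $p\in(0,1]$. The codebook, the assignment, the selections, $\Xi$ and the service times are independent.

Alice knows the assignment, the selections and the arrivals of all flows. She sees neither service times nor departures. Bob examines each output flow separately, using only its departure times and the codebook.

In Scenario 1, the flows are independent Poisson processes of rate $\lambda<1$, contained in $\Xi$. In Scenario 2, every strategy is allowed.

### B. Definitions

Under hypothesis $H_0$, Alice is absent and $x_k=a_k$. Under $H_1$, she runs her scheme. Fix $\epsilon,\zeta>0$ with $2\epsilon+\zeta<1$.

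**Definition 1.** (Invisibility) A scheme is *invisible* against a strategy if the false alarm and missed detection probabilities of every test of Willie's satisfy $(\mathbb P_{\rm FA}+\mathbb P_{\rm MD})/2\ge\frac12-\epsilon$. Equivalently, the two laws of his observations are within total variation distance $2\epsilon$.

**Definition 2.** (Reliability) A scheme is *reliable* against a strategy if, for each $i$, given that flow $i$ is selected, Bob outputs $V_i$ with probability at least $1-\zeta$.

**Definition 3.** (Apparent service time) Let
$$b_k=\max\{a_k,y_{k-1}\},\qquad s_k=y_k-b_k,\qquad w_k=(x_k-b_k)^+ .$$
We call $s_k$ the *apparent service time* and $w_k$ the *added idle time*. They satisfy
$$s_k=\sigma_k+w_k. \tag{1}$$

Given $\Xi$, the departures and the apparent service times determine each other, by the same rule under both hypotheses. We may therefore take the $s_k$ and $\Xi$ as Willie's observations. Under $H_0$, the $s_k$ are independent $\mathrm{Exp}(1)$ variables, independent of $\Xi$.

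Logarithms are natural unless a base is shown. Constants, including those in $O(\cdot)$, may depend on $\epsilon$ and $\zeta$, and in Scenario 1 on $\lambda$.

## III. A Gate That Imitates a Slower Server

Fix $n\le N$ and $0<\theta\le\frac14$, and let $\nu=1-\theta$. A *codeword* with parameters $(\theta,n)$ consists of Bernoulli$(\theta)$ coins $I_1,\dots,I_n$ and Poisson processes $K_{u,k}$ of rate $\nu$ on $[0,\infty)$, for $1\le u\le k\le n$. All of these are independent. We call the processes *clocks*.

The *gate* treats packet $k\le n$ as follows.

1. If $x_{k-1}\le a_k$ and $I_k=0$, the packet passes: $x_k=a_k$.
2. If $x_{k-1}\le a_k$ and $I_k=1$, the packet *opens a hold*. It is released at the first point of $K_{k,k}$ after $a_k$.
3. If $x_{k-1}>a_k$, the packet joins the hold of packet $k-1$. If packet $u$ opened that hold, packet $k$ is released at the first point of $K_{u,k}$ after $x_{k-1}$.

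For $k>n$, set $x_k=\max\{a_k,x_{k-1}\}$. The gate is causal and uses no information about the queue.

**Theorem 1.** *Suppose that a flow passes through the gate with a random codeword. For every strategy, $s_1,\dots,s_N$ are independent of each other and of $\Xi$. Their law is $\mathrm{Exp}(\nu)$ for $k\le n$ and $\mathrm{Exp}(1)$ for $k>n$.*

**Proof.** Let $\mathcal Y_k$ be generated by $\Xi,y_1,\dots,y_k$. We show by induction on $k\le n$ that, given $\mathcal Y_k$,
$$x_k\sim\max\{a_k,\;y_k-\mathrm{Exp}(\theta)\}. \tag{2}$$
This is trivial for $k=0$.

Condition on $\mathcal Y_{k-1}$, which fixes $a=a_k$ and $b=b_k$, and put $z=\max\{a,x_{k-1}\}$. Since $a\ge a_{k-1}$, the induction hypothesis gives $z\sim\max\{a,b-\mathrm{Exp}(\theta)\}$.

If $z=a$, the packet passes with probability $\nu$. In every other case $x_k=z+\mathrm{Exp}(\nu)$, because no earlier packet has used $I_k$ or a clock $K_{u,k}$. Hence $\mathbb P(x_k=a)=\nu e^{-\theta(b-a)}$. On $\{x_k>a\}$, the pair $(z,x_k)$ has law
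$$\theta\nu e^{-\theta b-\nu x}\Big[e^{a}\delta_a(dz)+e^{z}\mathbf 1\{a<z<\min(x,b)\}\,dz\Big]dx. \tag{3}$$
The bracket has total mass $e^{\min(x,b)}$.

Now $y_k=\max\{x_k,b\}+\sigma_k$, and $\min(x,b)+\max(x,b)=x+b$. The law of $(y_k,x_k)$ is therefore
$$\nu e^{-\nu(y-b)}\mathbf 1\{y>b\}\,dy\;\Big[e^{-\theta(y-a)}\delta_a(dx)+\theta e^{-\theta(y-x)}\mathbf 1\{a<x<y\}\,dx\Big].$$
The bracket is the probability law in (2). The first factor says that $s_k\sim\mathrm{Exp}(\nu)$ given $\mathcal Y_{k-1}$. This completes the induction.

For $k>n$ we have $x_k\le b_k$, and so $s_k=\sigma_k$. ∎

We record two consequences of (3), valid for $k\le n$. First,
$$\mathbb P(w_k>0\mid\mathcal Y_{k-1})=\theta. \tag{4}$$
Second, given $\mathcal Y_{k-1}$ and $x_k$, on the event $\{x_k>a_k\}$,
$$\max\{a_k,x_{k-1}\}\sim\max\{a_k,\;\min(x_k,b_k)-\mathrm{Exp}(1)\}. \tag{5}$$

Both scenarios use the next two facts. Let
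$$L_{t,n}=(1+t)^ne^{-t(s_1+\dots+s_n)} .$$
This is the likelihood ratio for changing the rate of the first $n$ apparent service times from $1$ to $1+t$. Write $n_j=\lceil N2^{-j}\rceil$, and let the subscript $0$ denote moments under $H_0$.

**Fact 1.**

(i) If $t,t'\ge-\frac14$ have the same sign, then $\mathbb E_0[L_{t,n}L_{t',n'}]\le e^{2tt'\min(n,n')}$.

(ii) If $2^J\le N$, $\gamma\in\mathbb R$, and $t_j=\gamma/\sqrt{n_j}\ge-\frac14$ for $0\le j\le J$, then
$$\operatorname{Var}_0\sum_{j=0}^JL_{t_j,n_j}\le9e^{2\gamma^2}(J+1).$$

(iii) Suppose that unselected flows are untouched and that selected flows are treated independently, each with a likelihood ratio $L(s_1,\dots,s_N)$. If $p^2m\operatorname{Var}_0L\le\epsilon^2$, the scheme is invisible.

**Proof.** The expectation in (i) equals $\big(1+\frac{tt'}{1+t+t'}\big)^{\min(n,n')}$, and $1+t+t'\ge\frac12$.

For (ii), part (i) and convexity bound the covariance of terms $j\le l$ by $e^{2\gamma^2}\sqrt{n_l/n_j}$. This is at most $\sqrt2\,e^{2\gamma^2}2^{-(l-j)/2}$, and summation gives the claim.

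For (iii), the overall likelihood ratio is $\prod_i(1-p+pL_i)$. Its second moment is at most $e^{\epsilon^2}$. By Cauchy–Schwarz, the total variation distance is at most $\frac12(e^{\epsilon^2}-1)^{1/2}\le2\epsilon$. □

Call packet $k\le n$ *sharp* if $w_k>0$ and $s_k\le1$. A sharp packet was released into an empty queue and left soon afterwards, so Bob can locate its release time.

Let $\mathcal F_k$ be generated by $\Xi$ and by all $I_l,\sigma_l,K_{u,l}$ with $l\le k$. Given $\mathcal F_{k-1}$ and $\{w_k>0\}$, memorylessness gives $w_k\sim\mathrm{Exp}(\nu)$, independently of $\sigma_k$. The packet is then sharp with probability
$$\kappa=\mathbb P\big(\mathrm{Exp}(\nu)+\mathrm{Exp}(1)\le1\big)\in\big[\tfrac15,\tfrac13\big]. \tag{6}$$

Let $\Omega_k=(\max\{y_{k-1},y_k-1\},\,y_k]$. For a codeword and an integer $R\ge1$, Bob can compute
$$g_{u,k}=\mathbf 1\{K_{u,k}\cap\Omega_k\ne\emptyset\}-\big(1-e^{-\nu|\Omega_k|}\big),\qquad G_R=\sum_{\substack{u\le k\le n\\ k-u<R}}I_u\,g_{u,k}.$$
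Let $U_R$ be the number of sharp packets that are among the first $R$ packets of their holds.

**Fact 2.**

(i) If the codeword is independent of the departures, then for each $\beta>0$ there is $c(\beta,R)>0$ such that $\mathbb P(G_R\ge\beta\theta n)\le e^{-c(\beta,R)\theta n}$.

(ii) For the codeword that Alice used, and for every strategy, $G_R\ge U_R/e+D$, where $\mathbb ED^2\le R\theta n$.

**Proof.** In case (i), given the departures, the $g_{u,k}$ are independent centered Bernoulli variables. Hoeffding's lemma gives
$$\mathbb Ee^{tG_R}\le\exp\{\theta n(e^{Rt^2/8}-1)\}.$$
Apply Markov's inequality with a small $t>0$.

For (ii), condition on $\mathcal F_{k-1},I_k,x_k,\sigma_k$, which determine $\Omega_k$. A clock $K_{u,k}$ that did not release packet $k$ gives a term of conditional mean zero.

For the clock that did release it, there are two cases. If $x_k\in\Omega_k$, then $g_{u,k}=e^{-\nu|\Omega_k|}\ge1/e$. Every sharp packet falls in this case. Otherwise $\Omega_k\subset(x_k,\infty)$, where the clock is still an independent Poisson process, so the conditional mean is zero.

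The conditional means therefore sum to at least $U_R/e$. The remainder $D$ is a sum of orthogonal centered terms of conditional variance at most one. The expected number of terms with $I_u=1$ is at most $R\theta n$. □

In both constructions below, the $M$ codewords are independent. Alice sends a selected flow $i$ through the gate with codeword $V_i$ and leaves the other flows alone. Bob tests every codeword and outputs the one that he accepts, if it is unique. A flow adapts only to its own departures, so every codeword not used on it is independent of its departures.

## IV. Scenario 1: Willie Knows the Flows

In a stable Poisson flow, a constant fraction of the packets find the system empty. Alice can thus spread small delays over the whole flow.

**Theorem 2.** *Consider the setting of Section II. There are constants $c,C>0$ with the following properties.*

*(a) If $\Lambda\ge C$ and $p^2m\le c\Lambda$, there is a scheme that is invisible against every strategy and reliable for Poisson flows of rate $\lambda<1$.*

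*(b) Suppose that $p^2m\ge C\Lambda$, and that $p=1$ or $\Lambda\ge1$. Then, for any open-loop strategy, including Poisson flows, no scheme is both invisible and reliable.*

*In particular, for $p=1$ and $M=m$, the maximum number of flows in Scenario 1 is $\Theta(N/\log^2N)$.*

**Proof.** **Construction:** Take $n=N$ and $\theta=\gamma(\log M)/N$, where $\gamma$ is a large constant. Let $\nu_0=(1+\lambda)/2$ and $\beta=\frac12(1-\lambda/\nu_0)$. Bob accepts a codeword if $G_1\ge\beta\theta N/28$.

We choose $C$ after $\gamma$. Since $N\ge\Lambda\log^22$, the condition $\Lambda\ge C$ ensures that $N$ is large, that $\theta^2N=\gamma^2/\Lambda\le1$, and that $\nu\ge\max\{\frac34,\nu_0\}$.

**Analysis:** (*Invisibility*) By Theorem 1, a selected flow has likelihood ratio $L_{-\theta,N}$, whatever the strategy. By Fact 1(i), its variance is at most $e^{2\gamma^2/\Lambda}-1\le7\gamma^2/\Lambda$. Fact 1(iii) applies with $c=\epsilon^2/(7\gamma^2)$.

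(*Reliability*) Let $N_0$ count the packets with $a_k\ge y_{k-1}$. By Theorem 1, the arrivals and departures are those of an $M/M/1$ queue with rates $\lambda$ and $\nu$. Lowering the service rate to $\nu_0$ can only decrease $N_0$. At that rate, $N_0/N\to1-\lambda/\nu_0$ almost surely. Hence $N_0\ge\beta N$ with probability at least $1-\zeta/4$ when $C$ is large.

Given $\mathcal F_{k-1}$, a packet counted by $N_0$ opens a hold and is sharp with probability $\theta\kappa$. Thus $U_1\ge\theta\kappa N_0+D'$, where $D'$ is a martingale sum with $\mathbb ED'^2\le\theta N$. On $\{N_0\ge\beta N\}$, Fact 2(ii) and (6) give
$$G_1\ge\frac{\beta\theta N}{14}+\frac{D'}e+D .$$
By Chebyshev's inequality, Bob rejects the true codeword with probability at most $\zeta/4+O(1/(\theta N))$.

By Fact 2(i), he accepts some other codeword with probability at most $Me^{-c'\gamma\log M}$, where $c'>0$ does not depend on $\gamma$. Since $M\ge2$, a large $\gamma$ makes the total error at most $\zeta$. This proves (a).

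(*Converse*) Consider any scheme and an open-loop strategy. Let $\omega$ collect all randomness except the service times. Given $\omega$, all arrival and release times are fixed, and the flows are independent.

Let $W_i$ be the total added idle time of flow $i$. Put
$$h=\tfrac12\log M,\qquad \eta=\tfrac15(1-2\epsilon-\zeta),$$
and let $Q$ be the number of selected flows with $W_i>h$.

**Fact 3.** Suppose that the scheme is reliable, that $M\ge\eta^{-2}$, and that $p=1$ or $pm\ge\eta^{-2}$. Then each of the events $\{Q>\eta pm\}$ and $\{\mathbb E[Q\mid\omega]>\eta pm\}$ has probability at least $2\epsilon+2\eta$.

**Proof.** Given $\omega$, the departures of flow $i$ have density
$$e^{-\sum_k\sigma_k}=e^{W_i}e^{-\sum_ks_k}$$
on a subset of $\{s_k>0\text{ for all }k\}$. On $\{W_i\le h\}$, this is at most $e^h$ times their density under $H_0$.

Under $H_0$, Bob's output is independent of $V_i$. Hence, given that flow $i$ is selected, the probability that he is correct and $W_i\le h$ is at most $e^h/M\le\eta$. Reliability now gives $\mathbb EQ\ge(1-\zeta-\eta)pm$.

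Let $m'$ be the number of selected flows, and let $Q'$ be either $Q$ or $\mathbb E[Q\mid\omega]$. Since $Q'\le m'$,
$$Q'\le\eta pm+pm\,\mathbf 1\{Q'>\eta pm\}+(m'-pm)^+ .$$
Also $\mathbb E(m'-pm)^+\le\sqrt{pm(1-p)}\le\eta pm$. Taking expectations gives $\mathbb P(Q'>\eta pm)\ge1-\zeta-3\eta=2\epsilon+2\eta$. □

Under the assumptions of (b), we have $M\log^2M\ge C$, and either $p=1$ or $pm\ge C$. So Fact 3 applies to any reliable scheme when $C$ is large.

Willie adds all $mN$ apparent service times, and declares $H_1$ if the sum exceeds $mN+\eta pmh/2$. By (1), the sum is $\sum_iW_i$ plus the sum of the true service times. The latter has mean and variance $mN$. It deviates from its mean by $\eta pmh/2$ or more with probability at most
$$\frac{16\Lambda}{\eta^2p^2m}\le\frac\eta2 .$$
By Fact 3, $\sum_iW_i>\eta pmh$ with probability at least $2\epsilon+2\eta$. Therefore $\mathbb P_{\rm FA}+\mathbb P_{\rm MD}\le1-2\epsilon-\eta$, and the scheme is not invisible.

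(*Number of flows*) For $p=1$ and $M=m$, parts (a) and (b) place the threshold at $m\log^2m=\Theta(N)$, that is, at $m=\Theta(N/\log^2N)$. ∎

## V. Scenario 2: Willie Chooses the Flows

Willie can now keep the queue full, so that small delays never reach Bob. Alice responds with a stronger gate, applied to an initial part of the flow whose length is secret.

**Theorem 3.** *Consider the setting of Section II. There are constants $c,C>0$ with the following properties.*

*(a) If $\Lambda\ge C$ and $p^2m\le c\log\Lambda$, there is a single scheme that is invisible and reliable against every strategy.*

*(b) If $\Lambda\ge2$ and $p^2m\ge C\log\Lambda$, no scheme is both invisible and reliable against the strategy that sends all packets at time $0$.*

*In particular, for $p=1$ and $M=m$, the maximum number of flows in Scenario 2 is $\Theta(\log N)$.*

**Proof.** **Construction:** Let $J=\lfloor\frac12\log_2\Lambda\rfloor$. For each codeword, draw $j$ uniformly from $\{0,\dots,J\}$, and use the parameters
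$$n=n_j,\qquad\theta=\gamma/\sqrt n .$$
The index $j$ is part of the codeword. We choose the constants $\gamma$ and $R$ below, and then take $C$ large. Since $n\ge N/\sqrt\Lambda$,
$$\theta n\ge\gamma\Lambda^{1/4}\log M, \tag{7}$$
and $\theta\le\frac14$ when $C$ is large.

The statistic $G_R$ sees only the beginning of each hold, so Bob needs a second statistic for long holds. For an index $u\le n$ and a point $\tau\le y_u$ of $K_{u,u}$, he runs a *trial hold*. He sets $x'_u=\tau$, and for $k=u+1,\dots,n$ he lets $x'_k$ be the first point of $K_{u,k}$ after $x'_{k-1}$. He abandons the trial at the first $k$ with $x'_k>y_k$.

The score $Z(u,\tau)$ is the number of indices $k>u$, before abandonment, for which $x'_k>y_{k-1}$ and $y_k-y_{k-1}\le1$. Define
$$F_u=\max_\tau\Big(\tfrac14Z(u,\tau)-2\log(1+y_u-\tau)-8\Big)^+,\qquad F=\sum_{u\le n}I_uF_u,$$
where an empty maximum is zero. Bob accepts the codeword if
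$$G_R\ge\frac{\theta n}{100}\qquad\text{or}\qquad F\ge\frac{\theta n}{240}. \tag{8}$$

**Analysis:** (*Invisibility*) By Theorem 1, a selected flow has likelihood ratio
$$\frac1{J+1}\sum_{j=0}^JL_{-\gamma/\sqrt{n_j},\,n_j}.$$
By Fact 1(ii), its variance is at most $9e^{2\gamma^2}/(J+1)$. Fact 1(iii) gives invisibility against every strategy when $p^2m\le c\log\Lambda$ and $c$ is small.

(*Reliability: other codewords*) Consider a codeword that is independent of the departures, and condition on the departures and on $j$.

Suppose that a trial reaches an index $k$ with $y_k-y_{k-1}\le1$ and $x'_k>y_{k-1}$. It survives that index with conditional probability $1-e^{-\nu(y_k-y_{k-1})}\le1-1/e$. Hence, given $K_{u,u}$,
$$\mathbb P(Z(u,\tau)\ge r)\le(1-1/e)^r,\qquad \mathbb Ee^{Z(u,\tau)/4}\le6 .$$
Bounding the maximum over $\tau$ by a sum gives
$$\mathbb Ee^{F_u}\le1+6e^{-8}\nu\int_0^\infty(1+t)^{-2}dt\le1+6e^{-8}.$$

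Different values of $u$ use different coins and clocks. Thus $\mathbb Ee^F\le\exp(6e^{-8}\theta n)$, and so $\mathbb P(F\ge\theta n/240)\le e^{-\theta n/500}$. Combine this with Fact 2(i) and (7). For large $C$, the probability that Bob accepts any wrong codeword is at most $\zeta/2$.

(*Reliability: the true codeword*) Fix a strategy and condition on $j$. Let $U$ be the number of sharp packets.

By (6), the variables $\mathbf 1\{k\text{ is sharp}\}-\kappa\nu w_k$ are martingale differences of variance at most one. By (1) and Theorem 1, $\sum_{k\le n}w_k$ is a sum of $n$ independent $\mathrm{Exp}(\nu)$ variables minus a sum of $n$ independent $\mathrm{Exp}(1)$ variables. However the two sums depend on each other, the difference has mean $\theta n/\nu$ and standard deviation at most $(1+1/\nu)\sqrt n$.

Hence $U$ has mean $\kappa\theta n\ge\theta n/5$ and standard deviation at most $2\sqrt n$. It follows that
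$$\mathbb P(U<\theta n/10)\le400/\gamma^2. \tag{9}$$

We sort the sharp packets into three classes. Let $k$ be a sharp packet in a hold opened by $u$.

- It is *early* if $k-u<R$.
- It is *good* if it is not early and at least $16\log(1+y_u-x_u)+64$ sharp packets lie strictly between $u$ and $k$.
- Otherwise it is *bad*.

There are $U_R$ early packets, and they contribute to $G_R$.

Good packets contribute to $F$. The trial with $\tau=x_u$ follows the true hold to its end. Every packet $l>u$ of that hold has $b_l=y_{l-1}$, so each sharp one adds to the score. If the hold contains a good packet, it follows that $F_u\ge Z(u,x_u)/8$. Therefore
$$F\ge\tfrac18\,\#\{\text{good packets}\}. \tag{10}$$

It remains to show that Willie cannot create many bad packets.

**Fact 4.** There is a function $\delta(R)\to0$, independent of $\theta$, $n$ and the strategy, such that $\mathbb P(k\text{ is bad})\le\theta\,\delta(R)$ for all $k\le n$.

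**Proof.** Condition on $\{w_k>0\}$. By (4), this event has probability $\theta$ and is independent of $\mathcal Y_{k-1}$. So $s_1,\dots,s_{k-1}$ remain independent $\mathrm{Exp}(\nu)$ variables.

Given $\mathcal Y_{l-1}$ and $x_l$, the later variables $y_l,x_{l+1},y_{l+1},\dots$ are independent of $x_{l-1}$. Indeed, the identity of the current hold only decides which of several unused, identically distributed clocks is used next. Thus, given $\mathcal Y_{k-1}$ and $x_k$, we can generate the hold backwards by (5). This uses independent $\mathrm{Exp}(1)$ variables $\xi_1,\xi_2,\dots$, which are also independent of $\mathcal Y_{k-1}$.

Let $u$ be the packet that opened the hold. For $u<l\le k$ we have $b_l=y_{l-1}$, and
$$x_{l-1}=\min\{x_l,y_{l-1}\}-\xi_{k-l+1}.$$
Put $\hat s_r=s_{k-r}$, and extend this sequence by fresh $\mathrm{Exp}(\nu)$ variables for $r\ge k$. Define, for all $r\ge1$,
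$$q_1=\xi_1,\qquad q_{r+1}=(q_r-\hat s_r)^++\xi_{r+1},\qquad \hat Z_r=\#\{r'<r:\ q_{r'}<\hat s_{r'}\le1\}.$$
The law of this infinite sequence does not depend on the strategy.

For $1\le r\le k-u$ we have $q_r=y_{k-r}-x_{k-r}$. For $r<k-u$, packet $k-r$ is sharp exactly when $q_r<\hat s_r\le1$. If $k$ is bad, taking $r=k-u$ shows that
$$\hat Z_r<16\log(1+q_r)+64\quad\text{for some }r\ge R. \tag{11}$$

We now bound the probability of (11). The sequence restarts after each index with $q_r<\hat s_r$, which divides it into independent, identically distributed cycles. The first cycle is longer than $r$ only if the first $r$ partial sums of $\xi_l-\hat s_l$ are nonnegative.

That probability is largest when $\nu=1$. In this case the increments are symmetric and continuous, and Sparre Andersen's theorem [18, Ch. XII] gives the value $\binom{2r}r4^{-r}\le r^{-1/2}$. Moreover, each cycle contributes to $\hat Z$ with probability at least $\mathbb P(\xi_1<\hat s_1\le1)\ge\frac16$.

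For an integer $i\ge1$, the following therefore hold together, except with probability $O(2^{-i/2})$:

- each of the first $2^i$ cycles has length at most $8^i$, by a union bound;
- at least $2^i/12$ of these cycles contribute, by Chebyshev's inequality;
- $\xi_1+\dots+\xi_{16^{i+1}}\le32^{i+1}$, by Markov's inequality.

On this event, every $r$ with $16^i<r\le16^{i+1}$ has $\hat Z_r\ge2^i/12$ and $q_r\le32^{i+1}$. For large $i$, this excludes the inequality in (11). The exceptional probabilities are summable, uniformly in $\theta$, which proves the claim. □

Choose $\gamma$ with $400/\gamma^2\le\zeta/8$, and $R$ with $30\,\delta(R)\le\zeta/8$. By (9), Fact 4 and Markov's inequality, with probability at least $1-\zeta/4$ there are at least $\theta n/10$ sharp packets, of which at most $\theta n/30$ are bad. Then at least $\theta n/30$ packets are good, or at least $\theta n/30$ are early.

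In the first case, (10) gives $F\ge\theta n/240$. In the second, Fact 2(ii) gives $G_R\ge\theta n/100$ unless $D<-\theta n/500$. The last event has probability $O(R/(\theta n))$, which by (7) is at most $\zeta/4$ for large $C$.

So the true codeword passes (8) with probability at least $1-\zeta/2$. This proves (a).

(*Converse*) Let all $a_k=0$, and consider any reliable scheme. We use $\omega,h,\eta$ and $Q$ as in Section IV. Since $M\ge pm\ge C\log2$, both $M$ and $pm$ are large, and Fact 3 applies.

With $S_n=\sigma_1+\dots+\sigma_n$, the queue recursion gives
$$s_1+\dots+s_n=y_n=S_n+W(n),\qquad W(n)=\max_{k\le n}(x_k-S_{k-1})\ge0 .$$
Here $W(N)$ is the total added idle time of the flow.

Now let $J$ be the least integer with $N2^{-J}\le h^2$. Then $3\le J=O(\log\Lambda)$ and $h^2/2\le n_J\le2h^2$. Put $t_j=n_j^{-1/2}$. For each flow, Willie computes
$$\Psi=\sum_{j=0}^JL_{t_j,n_j}.$$

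Let $L^0_j$ and $\Psi^0$ be the corresponding quantities computed from the $\sigma_k$ in place of the $s_k$. Then $\mathbb E\Psi^0=J+1$, and $\operatorname{Var}\Psi^0=O(J)$ by Fact 1(ii). Delays can only lower the statistic:
$$\Delta=\Psi^0-\Psi=\sum_{j=0}^JL^0_j\big(1-e^{-t_jW(n_j)}\big)\in[0,\Psi^0].$$

Condition on $\omega$. Weighting by $L_j^0$ has the same effect as dividing $\sigma_1,\dots,\sigma_{n_j}$ by $1+t_j$. The release times are fixed by $\omega$, so
$$\mathbb E[\Delta\mid\omega]=\mathbb E\Big[\sum_{j=0}^J\big(1-e^{-t_j\widetilde W_j}\big)\,\Big|\,\omega\Big],\qquad \widetilde W_j=\max_{k\le n_j}\Big(x_k-\frac{S_{k-1}}{1+t_j}\Big)\ge0. \tag{12}$$

Let $\mathcal E$ be the event that $S_n\ge n/2$ for all $n$ with $h^2/2\le n\le N$. The Chernoff bound $\mathbb P(S_n<n/2)\le e^{-n/6}$ gives
$$\mathbb P(\mathcal E^c)\le7e^{-h^2/12}\le1/M\le1/m$$
for large $M$.

Suppose that $\mathcal E$ holds and $W(N)>h$. Choose $k$ with $x_k-S_{k-1}>h$. If $k\le n_J$, then $t_J\widetilde W_J\ge h/\sqrt{n_J}\ge1/\sqrt2$. Otherwise $n_{j+1}<k\le n_j$ for some $j<J$. Since $n_{j+1}\ge n_j/2$, we then have
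$$t_j\widetilde W_j\ge\frac{t_j^2}{1+t_j}S_{k-1}\ge\frac{S_{n_{j+1}}}{2n_j}\ge\frac18 .$$
In either case, one term of the sum in (12) is at least $1-e^{-1/8}\ge\frac19$. Adding over the flows gives
$$\Gamma:=\sum_{i=1}^m\mathbb E[\Delta_i\mid\omega]\ge\frac{\mathbb E[Q\mid\omega]-1}9 .$$
By Fact 3, $\Gamma\ge\Gamma_0:=\eta pm/10$ with probability at least $2\epsilon+2\eta$.

Next we bound the fluctuations, still given $\omega$. Since $0\le\Delta\le\Psi^0$,
$$\mathbb E\Delta^2\le\mathbb E[\Delta\Psi^0]\le(J+1)\mathbb E\Delta+\tfrac12\mathbb E\Delta^2+\tfrac12\operatorname{Var}\Psi^0 .$$
Thus $\mathbb E\Delta^2\le2(J+1)\mathbb E\Delta+O(J)$. The flows are conditionally independent. So $\sum_i\Psi_i$ has conditional mean $m(J+1)-\Gamma$ and conditional variance $O(J(m+\Gamma))$.

Willie declares $H_1$ if $\sum_i\Psi_i\le m(J+1)-\Gamma_0/2$. By Chebyshev's inequality, his false alarm probability is $O(J/(p^2m))$. The same bound holds for his conditional probability of a miss whenever $\Gamma\ge\Gamma_0$. For large $C$, both are at most $\eta/2$. Hence $\mathbb P_{\rm FA}+\mathbb P_{\rm MD}\le1-2\epsilon-\eta$, which proves (b).

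(*Number of flows*) Let $p=1$. By (a), $\Lambda\ge\max\{C,e^{m/c}\}$ is sufficient. By (b), if $\Lambda\ge2$ then $\Lambda>e^{m/C}$ is necessary. If $\Lambda<2$, Theorem 2(b) requires that $m$ be bounded and that $\Lambda$ be bounded away from zero.

Hence there are constants $c_1,C_1>0$ such that, for $M\ge\max\{m,2\}$,
$$\log M\le c_1\sqrt N e^{-C_1m}\ \text{ is sufficient},\qquad \log M\le C_1\sqrt N e^{-c_1m}\ \text{ is necessary}.$$
Taking $M=m$ gives $\Theta(\log N)$ flows. ∎

## VI. Discussion

### A. Source of the loss in Scenario 2

After $n$ packets of a burst, Alice knows the server's progress only to within about $\sqrt n$. To be confident of idling the server there, she must risk idling it for about $\sqrt n$ time units. That is one standard deviation of what Willie measures. She can hide the value of $n$, but only about $\log\Lambda$ essentially different scales lie between $\log^2M$ and $N$.

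The loss disappears if Alice sees the departures. She can then release each packet with $I_k=1$ at the first point of $K_{k,k}$ after $b_k$, and every other packet as early as possible. Now $s_k=\sigma_k+I_k\,\mathrm{Exp}(\nu)$, which is again $\mathrm{Exp}(\nu)$, and every packet is sharp with conditional probability $\theta\kappa$. The proof of Theorem 2(a) then works for every strategy.

Feedback therefore raises the number of chosen flows from order $\log N$ to at least order $N/\log^2N$. By contrast, it does not increase the ordinary capacity of the exponential server [12].

### B. Extension of the network

For the constructions, only the hop between Alice and Bob must be an exponential server. Each flow may also cross arbitrary causal, order-preserving delay elements before Alice and after Bob. These must not couple different flows, and their randomness must be independent of everything else. That randomness can then be included in $\Xi$, so the combined system is one of Willie's strategies. Theorem 1, Theorem 3(a) and the invisibility claim of Theorem 2(a) remain valid.

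### C. Limits of the model

Theorem 1 uses exponential service at a known rate. We have not treated other service laws, packet loss, or the interfering flows allowed in [1]. Our warden and the warden of [1] observe different links, so neither guarantee formally implies the other. We also place no bound on the size of the secret codebook.

Finally, Willie may not steer one flow using the departures of another. If he could, he might copy one fingerprint into a second flow, in the manner of the copy attacks in [8]. Our bound on wrong codewords would then not apply.

## VII. Conclusion

We studied flow fingerprinting against a warden who sends the flows and measures their end-to-end delays, when each flow has its own exponential server. A causal gate lets Alice imitate a slower server exactly, for every input and without seeing the queue. With this gate, $\Theta(N/\log^2N)$ known Poisson flows, or $\Theta(\log N)$ chosen flows, can be given distinct invisible fingerprints. The converses show that no scheme in this model improves either order.
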